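# Query Complexity of Approximate and Stochastic Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much slack makes a local maximum of a monotone submodular function easy to find. A set of $k$ out of $n$ elements is an $\alpha$-approximate local maximum if each of its elements contributes at least an $\alpha$ fraction of what its best replacement would. Our main result is that for $n\ge 2k$ and every $\alpha\ge 520/k$, any randomized algorithm that finds such a set needs $\binom nk^{\Omega(1)}$ value queries. The threshold is tight up to a constant factor: at $\alpha=1/(8k+1)$ we give an algorithm with $\mathrm{poly}(n)\,e^{O(\sqrt{k\log n})}$ queries. Polynomially many queries suffice at $\alpha=1/(n-k+1)$ and at $\alpha=1/(6k^2+1)$. For fixed $\alpha<1$ the problem is solvable in time polynomial in the bit length of the function values, so it has a weakly polynomial algorithm and provably no strongly polynomial one. The lower bound extends to the stochastic local maxima of (Hassidim & Singer, 2017), in both of their noise models.

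## 1. Introduction

The subject of this paper is the cost of finding local maxima of submodular functions. Let $N$ be a set of $n$ elements, and for $f:2^N\to\mathbb R_{\ge0}$ write $f_S(x)=f(S+x)-f(S)$. We assume throughout that $f$ is monotone and submodular, so that $f_S(x)\ge f_T(x)\ge0$ for $S\subseteq T$. An algorithm accesses $f$ through value queries on arbitrary sets.

Under a cardinality constraint $k$, a set that no single swap improves has at least half the optimal value (Nemhauser et al., 1978). In their study of robustness, Hassidim & Singer (2017) relax this condition element by element. For $\alpha\in(0,1]$, a set $S$ of size $k$ is an *$\alpha$-approximate local maximum* if

$$f_{S-a}(a)\ \ge\ \alpha\max_{x\notin S}f_{S-a}(x)\qquad\text{for all }a\in S.\tag{1}$$

It is a *stochastic local maximum* if (1) holds with $\alpha$ replaced by independent draws $\xi_a$ from a distribution $\mathcal D$ on $[0,1]$. They introduce the slack as a means of polynomial-time convergence, and go on to analyze the quality of the resulting sets.

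The familiar convergence bounds, however, concern a different relaxation, in which a move must gain a fraction of the whole value $f(S)$ (Feige et al., 2011; Filmus & Ward, 2012). Condition (1) compares two marginal contributions, and both may be negligible next to $f(S)$. An optimal set satisfies (1), so a solution always exists, but those bounds do not tell us how to find one.

*How much slack is needed before an approximate or stochastic local maximum can be found efficiently?*

The closest lower bounds we know concern exact local maxima or other objectives. Exact local search on the cube takes exponentially many queries (Aldous, 1983). So does finding an exact local maximum of welfare with submodular bidders (Babaioff et al., 2018); see (Babichenko et al., 2019) for communication bounds. Approximate pure equilibria of congestion games are PLS-complete for every factor (Skopalik & Vöcking, 2008), while symmetric games with bounded jumps reach them quickly (Chien & Sinclair, 2007).

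We know of no earlier superpolynomial bound for (1) at any fixed $\alpha<1$. The usual way to make a hard function submodular is to add a large concave function of $|S|$. This makes all marginal contributions nearly equal, and then every set satisfies (1).

### 1.1. Our results

- **Lower bound.** For $520\le k\le n/2$ and $\alpha\ge520/k$, every randomized algorithm needs $\Omega\big(\binom nk^{1/100}\big)$ queries to find an $\alpha$-approximate local maximum with constant probability. Exhaustive search is therefore optimal up to a constant in the exponent.

- **Upper bounds.** For $\alpha=1/(8k+1)$, an expected $\mathrm{poly}(n)\,e^{O(\sqrt{k\log n})}$ queries suffice. For $n\ge2k$ this is $\binom nk^{o(1)}$ as $k\to\infty$. For $\alpha=1/(n-k+1)$ or $\alpha=1/(6k^2+1)$, polynomially many suffice. At $n=2k$ the complexity thus jumps from $O(n^2)$ to $2^{\Omega(n)}$ between $\alpha=1/(k+1)$ and $\alpha=520/k$. We leave open whether it is polynomial when $1/k^2\ll\alpha\ll1/k$ and $n\gg1/\alpha$.

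- **Stochastic local maxima.** If the $\xi_a$ are redrawn at every test, exponentially many queries are needed for every $\mathcal D$ with positive mean. If they are drawn once, the same holds for every $\mathcal D$ without an atom at zero.

### 1.2. Applications

- **Weak versus strong polynomiality.** Our hard functions have values of exponential bit length, and this is necessary. For fixed $\alpha<1$ and $B$-bit integer values, local search stops after $O(kB)$ swaps. We show that no algorithm can avoid a linear dependence on $B$ until $B$ is exponentially large.

- **Approximate equilibria.** Let $k$ players each choose an element and receive its marginal contribution to the others' choices. This is a symmetric basic utility game (Vetta, 2002). An approximate pure equilibrium with distinct choices is a solution of (1). One with a repeated choice has value $f(N)$ and extends to a solution. Our lower bound therefore applies even to equilibria with approximation factor $k/520$.

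### 1.3. Organization of the paper

Section 2 gives the algorithms and Section 3 the lower bound. Section 4 treats functions of bounded precision, and Section 5 treats stochastic local maxima.

## 2. Local Maxima with Large Slack

In this section we give algorithms for $\alpha=O(1/k)$. Let $\texttt{OPT}(R)$ be the largest value of a subset of $R$ of size at most $k$, and let $\texttt{OPT}=\texttt{OPT}(N)$. For $|S|=k<n$ put

$$\lambda(S)=\min_{a\in S}f_{S-a}(a),\qquad \gamma(S)=\max_{x\notin S}f_S(x),\qquad \Delta(S)=\texttt{OPT}-f(S).$$

To *pivot on* $x\notin S$ means to swap $x$ for an element attaining $\lambda(S)$.

**Lemma 1.** *Let $|S|=k$.*

1. *If $\gamma(S)\le\beta\lambda(S)$, then $S$ is a $1/(\beta+1)$-approximate local maximum.*
2. *$\texttt{OPT}(R)\le f(S)+k\max_{x\in R}f_S(x)$. In particular, $\Delta(S)\le k\gamma(S)$.*
3. *Pivoting on $x$ gains at least $f_S(x)-\lambda(S)$.*

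*Proof.* Monotonicity gives $f_{S-a}(x)\le f_S(x)+f_{S-a}(a)$, which proves the first part. The second follows from $f(O)\le f(S)+\sum_{x\in O}f_S(x)$, and the third from $f_{S-a}(x)\ge f_S(x)$. □

### 2.1. Polynomial upper bounds

*Reverse greedy* starts from a set $R$ and deletes an element of least marginal contribution until $k$ elements remain. The contributions of the survivors only grow, so each deletion costs at most $\lambda(S)$, where $S$ is the output. Hence

$$f(R)\le f(S)+(|R|-k)\lambda(S).\tag{2}$$

To remove the dependence of $\alpha$ on $n$ we use the reweighting method of (Clarkson, 1995), with a symmetry argument in the style of (Gärtner & Welzl, 2001).

**Theorem 2.** *A $1/(n-k+1)$-approximate local maximum can be found deterministically with $O(n^2)$ queries. A $1/(6k^2+1)$-approximate local maximum can be found with $O((nk^2+k^5)\log n)$ expected queries.*

*Proof.* For $R=N$, inequality (2) gives $\gamma(S)\le(n-k)\lambda(S)$, and Lemma 1 yields the first statement.

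For the second, let $r=6k^2$, give every element weight 1, and repeat the following round.

1. Draw $x_1,\dots,x_r$ independently in proportion to the weights, and let $R$ be the set drawn.
2. Compute $S$ by reverse greedy on $R$, or by padding $R$ if $|R|<k$. Return $S$ if it satisfies (1) with $\alpha=1/(r+1)$.
3. Let $m_i$ be the marginal contribution of $x_i$ to the other draws, and let $\theta$ be the $k$-th largest $m_i$. Put $V=\{x:f_R(x)>\theta\}$. If $V$ has at most a $1/(3k)$ fraction of the weight, double the weights in $V$.

We first observe that $\lambda(S)\ge\theta$. If $\theta>0$, then $k$ distinct elements each contribute at least $\theta$ in every subset of $R$ that contains them. Either they form $S$, or one of them is deleted, at a cost between $\theta$ and $\lambda(S)$.

Fix an optimal set $O$. If $V\cap O=\emptyset$, then by (2)

$$\texttt{OPT}\le f(R)+k\theta\le f(S)+r\lambda(S).$$

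In that case $f_{S-a}(x)\le\texttt{OPT}-f(S-a)\le(r+1)f_{S-a}(a)$ for all $a$ and $x$, and the round returns. Every doubling therefore affects an element of $O$. After $t$ doublings we have $2^{t/k}\le ne^{t/(3k)}$, so $t\le3k\ln n$.

Now draw one more element $x_{r+1}$, and consider the contribution of each of the $r+1$ draws to the others. For $i\le r$ it is at most $m_i$. If $x_{r+1}\in V$, then fewer than $k$ other draws contribute at least as much as $x_{r+1}$. At most $k$ draws can have this property. By symmetry, the expected weight fraction of $V$ is at most $k/(r+1)<1/(6k)$.

By Markov's inequality, each round returns or doubles with probability at least $1/2$. There are thus $O(k\log n)$ rounds in expectation, each with $O(nk+k^4)$ queries. □

### 2.2. Subexponential upper bound

To reach $\alpha=\Omega(1/k)$ for every $n$, we adapt the random facet method for linear programming (Kalai, 1992; Matoušek et al., 1996). That method solves its subproblems exactly. We solve them only up to a fraction of the remaining gap, and make up the difference with extra pivots.

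Call $S$ *settled in* $R$ if $f_S(x)\le\gamma(S)/(4k)$ for all $x\in R$. Here $\gamma(S)$ is still a maximum over the whole ground set. We run SETTLE$(N,S)$ from an arbitrary set of size $k$. At the start and after every pivot we test whether $\gamma(S)\le8k\lambda(S)$. If so, the entire computation halts and outputs $S$.

**Algorithm 1** SETTLE$(R,S)$, where $S\subseteq R$

1. If $R=S$, return $S$.
2. Choose $x\in R\setminus S$ uniformly, and set $S\leftarrow$ SETTLE$(R-x,S)$.
3. Repeat $8k^2$ times: if $S$ is settled in $R$, return $S$; otherwise pivot on some $y\in R$ with $f_S(y)>\gamma(S)/(4k)$.
4. Return SETTLE$(R,S)$.

**Theorem 3.** *The computation outputs a $1/(8k+1)$-approximate local maximum after $O\big(n^2k^2e^{3\sqrt{k(1+\ln n)}}\big)$ expected queries.*

*Proof.* Until the computation halts, $\gamma(S)>8k\lambda(S)$. Lemma 1 then gives $\Delta(S)\ge\gamma(S)/2>0$. It also shows that each pivot gains at least $\gamma(S)/(8k)\ge\Delta(S)/(8k^2)$.

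A call on $R$ can only return a set settled in $R$. Since $\gamma(S)>0$, the outermost call cannot return. So the computation can only end by halting, and its output is then correct by Lemma 1. It remains to count calls.

Let $S'$ be the set obtained in step 2. It is settled in $R-x$, so

$$\texttt{OPT}(R-x)\le f(S')+\gamma(S')/4\le f(S')+\Delta(S')/2.$$

If step 4 is reached with a set $S''$, then $\Delta(S'')\le\Delta(S')/e$, and hence

$$f(S'')>\texttt{OPT}(R-x).\tag{3}$$

Call $y\in R$ *forced* for $(R,S)$ if $\texttt{OPT}(R-y)<f(S)$. Forced elements belong to $S$ and remain forced in both recursive calls. Let $j\ge0$ be $k$ minus their number, and let $m=|R|-k$. List the elements of $R\setminus S$ as $x_1,\dots,x_m$ in nondecreasing order of $\texttt{OPT}(R-x_i)$. If $x=x_i$ and step 4 is reached, then by (3) the elements $x_1,\dots,x_i$ have become forced, and $j$ has dropped by at least $i$.

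Fix $t>0$ and let $A_m=(m+1)\prod_{l=1}^m(1+\frac2{tl})$. We show by induction on $m+j$ that the expected number of calls is at most $A_me^{tj}$. This is clear for $m=0$. For $m\ge1$ we have

$$\frac1m\sum_{i=1}^me^{-ti}\le\frac{1-e^{-tm}}{tm}\le\frac2{2+tm},$$

so the expected number of calls is at most

$$e^{tj}\Big(1+A_{m-1}+\frac{2A_m}{2+tm}\Big)\le A_me^{tj}.$$

With $t=\sqrt{(1+\ln n)/k}$ this is at most $ne^{3\sqrt{k(1+\ln n)}}$. Each call makes $O(nk^2)$ queries of its own. □

## 3. Tight Lower Bound

In this section we construct functions for which every approximate local maximum lies at the end of a long hidden path. Let $520\le k\le n/2$, and set

$$w=\lfloor k/130\rfloor,\quad b=\lfloor k/2\rfloor-w,\quad \rho=\frac w{w+1},\quad s=\lfloor n/k\rfloor,\quad Q=s^{k/25}.$$

Then $b\ge64w$, $b\ge0.48k$, and $k-2b\in\{2w,2w+1\}$. Since $\binom nk\le(en/k)^k\le s^{4k}$, we have $Q\ge\binom nk^{1/100}$. Call $a\in S$ *weak* if it violates (1) with $\alpha=520/k$.

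We split the ground set into two blocks, and the budget lets a solution hold about one codeword in each. Along the hidden path the blocks take turns exchanging their codewords, as in two-register reductions for local search (Schäffer & Yannakakis, 1991). The main task is to give weak elements to all the sets off the path as well. For this we map sets to the cells of a two-dimensional complex, and pair up all cells but one. The pairing is a discrete gradient field in the sense of (Forman, 1998), although the proof uses no topology.

### 3.1. Keys, states and levels

Split $N$ into blocks $N_1,N_2$, each of size at least $sb$. In each block fix $b$ disjoint groups of size $s$, so that words in $[s]^b$ correspond to subsets of size $b$. A Hamming ball of radius $8w\le b/8$ contains at most $2^{H(1/8)b}s^{b/8}\le s^{3b/4}$ words, where $H$ is the binary entropy. A greedy choice therefore gives, in each block, $q\ge s^{b/4}\ge Q^3$ subsets of size $b$, called *keys*, such that

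$$|u\setminus v|>8w\qquad\text{for distinct keys }u,v.$$

If $X\subseteq N_i$ and $|X|\ge b$, then $|u\setminus X|\le|X\setminus u|$ for each key $u$ of that block. By the triangle inequality,

$$\text{at most one key }v\text{ satisfies }|X\setminus v|\le4w.\tag{4}$$

**States.** A set $S$ is *large* if $|S|\ge k+w$. Otherwise it is *deficient* if it has fewer than $b$ elements in some block, and *regular* if not. For regular $S$, each part $X=S\cap N_i$ satisfies $b\le|X|\le b+3w$. The *state* of $X$ is

- $v$, if $X$ contains the key $v$, in which case $|X\setminus v|\le3w$;
- $\bar v$, if $|X\setminus v|<4w$ and $X$ does not contain the key $v$;
- $o$, if $|X\setminus v|\ge4w$ for every key $v$.

By (4) the state is unique. We view the states as a star, in which $\bar v$ is an *edge* with *endpoints* $o$ and $v$. For a key $v\subseteq N_i$ and any set $S$, the *distances* to the endpoints $v$ and $o$ of $\bar v$ are, respectively,

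$$d_v(S)=b-|S\cap v|,\qquad d'_v(S)=\big(4w-|S\cap(N_i\setminus v)|\big)^+.$$

We call $v$ and $N_i\setminus v$ the *supports* of these distances. In the states $v$, $\bar v$ and $o$, the distance to an endpoint vanishes exactly when the state is that endpoint.

The *cell* of a regular set is its pair of states. We write a cell by listing its entries other than $o$, and write $o$ for $(o,o)$. A *face* of a cell is obtained by replacing some of its edges, possibly none, by endpoints. Adding elements can change a state only from an edge to one of its endpoints. Hence, for regular $T\subseteq T'$, the cell of $T'$ is a face of the cell of $T$.

**Levels.** Fix an integer $2\le L\le Q$. Choose distinct keys $v_1,\dots,v_L$ uniformly at random, with odd indices from $N_1$ and even indices from $N_2$. The following table arranges every cell other than $v_L$ into exactly one pair $(\tau,\sigma)$. In the first two rows $u\subseteq N_1$ and $v\subseteq N_2$.

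| $\tau$ | $\sigma$ | range | level |
|---|---|---|---|
| $u\bar v$ | $\bar u\bar v$ | $u,v$ not consecutive in the sequence | $1$ |
| $uv$ | $\bar uv$ | $u,v$ not consecutive in the sequence | $2$ |
| $v$ | $\bar v$ | $v$ not in the sequence | $3$ |
| $\bar v_{i+1}$ | $\bar v_i\bar v_{i+1}$ | $1\le i<L$ | $L+3-i$ |
| $o$ | $\bar v_1$ | | $L+3$ |
| $v_i$ | $v_i\bar v_{i+1}$ | $1\le i<L$ | $L+2+2i$ |
| $v_iv_{i+1}$ | $\bar v_iv_{i+1}$ | $1\le i<L$ | $L+3+2i$ |

The cell $v_L$ has level $\infty$. In each pair, $\tau$ arises from $\sigma$ by replacing one edge by an endpoint. We call that edge *active*, and call its other endpoint the *head*. If $\sigma$ has a second edge, we call it *passive*.

**Claim 4.** *For every pair $(\tau,\sigma)$, all faces of $\sigma$ other than $\tau$ and $\sigma$ have a higher level than the pair.*

*Proof.* In each of the first three rows, the other faces belong to later rows or equal $v_L$. The last three rows describe the path $o,\ v_1,\ v_1v_2,\ v_2,\ v_2v_3,\dots,v_L$. Each vertex is paired with the edge that leaves it, and the levels increase along the path. In the fourth row, the face $\bar v_i$ has level $L+4-i$, and the remaining faces lie on the path. □

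### 3.2. The function

Call a set *final* if it is large or has cell $v_L$. We divide the other sets into *classes*. The deficient sets form one class, of level 0. Each pair in the table forms a class, consisting of the regular sets whose cell belongs to the pair.

Define

$$z(S)=(k+w-|S|)^+\rho^{|S|},\qquad \psi(d)=\begin{cases}(d/w)\,\rho^{\,d-w}&0\le d\le w,\\ 1&d\ge w.\end{cases}$$

The function $\psi$ is nondecreasing on the nonnegative integers, with $\psi(0)=0$ and $\psi(1)\ge1/w$. To each class we attach a function $g$, defined on all of $2^N$. For the deficient class,

$$g(S)=z(S)\sum_{i=1,2}\Big(2^{(b-|S\cap N_i|)^+}-1\Big).$$

For a pair, let $d$ be the distance to the head of its active edge, and put

$$g(S)=z(S)\,\big(2^{d(S)}-1\big)\cdot\begin{cases}\psi(d_v(S))\,\psi(d'_v(S))&\text{if the pair has a passive edge }\bar v,\\ 1&\text{otherwise.}\end{cases}$$

Each $g$ is positive on its own class, and its positive values lie in $[2^{-3k},2^k]$. Let $h(S)=0$ for final $S$. For $S$ in a class with level $\ell$ and function $g$, let

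$$h(S)=2^{-5k\ell}g(S).$$

Our hard function is $f(S)=h(\emptyset)-h(S)$.

**Lemma 5.** *The function $f$ is monotone and submodular.*

*Proof.* Call a set function *good* if it is nonnegative, nonincreasing and supermodular. A nonnegative, nonincreasing, convex function of $|S\cap A|$ is good. Sums of good functions are good. So are products, because the decrease of $g_1g_2$ on adding $x$ to $T$ equals

$$g_1(T)\,[g_2(T)-g_2(T+x)]+g_2(T+x)\,[g_1(T)-g_1(T+x)],$$

which is nonnegative and nonincreasing in $T$.

We first check that each $g$ is good. Only the factors $\psi$ need attention. The function $d\mapsto\rho^{-d}\psi(d^+)$ is convex and nondecreasing on the integers. Indeed, its increment from $d$ to $d+1$ is $0$ for $d<0$, is $\rho^{-w}/w$ for $0\le d<w$, and is $\rho^{-d}/w$ for $d\ge w$. So a factor $\psi$ with support $A$ becomes good when multiplied by $\rho^{|S\cap A|}$. The two supports of a passive edge are disjoint, so $\rho^{|S|}$ supplies both multipliers, and what remains of it is good.

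Next let $T$ lie in a class with function $g$, and let $T'\supseteq T$ lie outside that class. We claim that

$$g(T')=0,\quad\text{and }T'\text{ is final or has a higher level.}\tag{5}$$

This is immediate if $T'$ is large or $T$ is deficient. Otherwise the cell of $T'$ is a face of $\sigma$ other than $\tau$ and $\sigma$. So the active edge has been replaced by its head, or the passive edge by an endpoint. In both cases a factor of $g$ vanishes, and Claim 4 gives the statement about the level.

By (5) and the range of the functions $g$,

$$h(T+x)\le2^{-k}h(T)\le(1-\rho)h(T)\qquad\text{if }T+x\text{ leaves the class of }T.\tag{6}$$

For every $x\notin T$ we also have $h(T+x)\le\rho h(T)$. This follows from (6) if $T+x$ leaves the class, and from the factor $z$ if it does not. Supersets of final sets are final, so $h$ is nonincreasing.

It remains to show, for distinct $x,y\notin T$, that

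$$h(T+x)+h(T+y)\le h(T)+h(T+x+y).$$

For final $T$ all terms vanish. If $T+x$ or $T+y$ leaves the class of $T$, the left side is at most $(1-\rho)h(T)+\rho h(T)=h(T)$. If both stay, the inequality follows from the supermodularity of $g$, since (5) gives $h(T+x+y)\ge2^{-5k\ell}g(T+x+y)$. □

**Lemma 6.** *Every set $S$ of size $k$ that is not final has at least $w$ weak elements.*

*Proof.* Call $a\in S$ *idle* if $S-a$ is in the class of $S$, and removing $a$ changes no factor of $g$ other than $z$.

*Idle elements are weak.* For idle $a$ we have $h(S)=\rho^2h(S-a)$. Choose $x\notin S$ in the support of the distance to the head, or in the deficient block if $S$ is deficient. Such an element exists because the distance, or the deficiency, is positive. Adding $x$ to $S-a$ either leaves the class or at least halves the exponential factor. In both cases $h(S-a+x)\le h(S-a)/2$. Therefore

$$f_{S-a}(a)=(1-\rho^2)\,h(S-a)<\frac4{w+1}f_{S-a}(x)\le\frac{520}kf_{S-a}(x).$$

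*There are at least $w$ idle elements.* If $S$ is deficient in one block, it has more than $b+2w$ elements in the other, and all of these are idle.

Otherwise $S$ belongs to a pair $(\tau,\sigma)$. Choose a block whose part $X$ has $|X|\ge b+w$, and let $I$ be the entry of $\sigma$ in that block. Removing an element of $X$ keeps the set regular and does not affect the state or factors of the other block. There are two cases.

**Case 1: $X$ has state $o$.** Let $u$ be the key with $|X\setminus u|=4w$, if there is one. It is unique by (4). Put $Y=X\cap u$ if $u$ exists and $Y=X$ otherwise. Then $|Y|\ge b-4w\ge w$, and removing an element of $Y$ preserves the state $o$.

- If $I=o$, every element of $Y$ is idle.
- Otherwise $I=\bar v$ is active with head $v$, and its factor depends only on $X\cap v$.
  - If $u$ does not exist or $u=v$, removing an element of $X\setminus v$ gives state $o$ or $\bar v$. These elements are idle, and there are at least $4w$ of them.
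  - If $u\ne v$, the elements of $Y\setminus v$ are idle. There are at least $|u\setminus v|-|u\setminus X|>4w$ of them.

**Case 2: $X$ has state $v$ or $\bar v$.** Both $X\cap v$ and $X\setminus v$ have at least $w$ elements. Removing an element of $X\setminus v$ preserves the state, and removing an element of $X\cap v$ gives state $\bar v$.

- If $I=v$, or $I=\bar v$ is active with head $v$, the elements of $X\setminus v$ are idle.
- If $I=\bar v$ is active with head $o$, the elements of $X\cap v$ are idle.
- If $I=\bar v$ is passive, the state is $\bar v$. Since $|X|\le b+2w+1$,
$$d_v(S)+d'_v(S)=b+4w-|X|\ge2w-1.$$
One of the two distances is thus at least $w$, where $\psi$ is constant. The elements of $X$ in its support are idle. □

### 3.3. The end of the path is hard to find

**Theorem 7.** *Let $520\le k\le n/2$ and $2\le L\le Q$, and draw $f$ as above. For every randomized algorithm that makes fewer than $L$ queries, with probability at least $1-2/Q$ every queried set of size $k$ has at least $\lfloor k/130\rfloor$ weak elements.*

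*In particular, for $\alpha\ge520/k$, an algorithm with at most $\binom nk^{1/100}-3$ queries finds an $\alpha$-approximate local maximum with probability at most $2/Q$ on some monotone submodular function.*

*Proof.* Fix the random bits of the algorithm. The values of large and deficient sets do not depend on the sequence. The value of a regular set is determined by $v_1$, the positions in the sequence of the keys in its cell, and the neighbors of those keys in the sequence.

Consider a simulation that answers the $j$-th query as if every key in its cell, other than $v_1,\dots,v_j$, were absent from the sequence. This answer depends only on $v_1,\dots,v_{j+1}$. By induction, the $j$-th query of the simulation is a function of $v_1,\dots,v_j$.

Conditioned on these keys, each later $v_i$ is uniform over at least $q-L$ keys of its block, and the cell of the query mentions at most one of them. The probability that, for some $j<L$, the $j$-th query mentions a key $v_i$ with $i>j$ is therefore at most

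$$\frac{L^2}{q-L}\le\frac2Q.$$

Outside this event the simulation agrees with the true run, and no query has cell $v_L$. Lemma 6 proves the first statement. For the second, take $L=\lfloor Q\rfloor$ and count the output as one more query. □

## 4. Functions of Bounded Precision

The functions of Section 3 use about $3L$ different scales. We now show that the number of bits in the values governs the complexity. The upper bound is a geometric improvement argument of the kind used in (Chien & Sinclair, 2007).

**Theorem 8.** *Let $f$ take integer values in $[0,2^B)$, and let $\alpha<1$. Repeatedly swapping any element that violates (1) for its best replacement stops after $O(kB/(1-\alpha))$ swaps.*

*Conversely, there is a constant $C$ such that, for $520/\alpha\le k\le n/2$ and $B\ge Ck\log k$, every algorithm that succeeds with probability $1/2$ on all such functions needs $\Omega(\min\{B/k,\,Q\})$ queries.*

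*Proof.* Suppose $a$ violates (1) and $x$ is its best replacement. By submodularity and Lemma 1, the swap gains more than

$$(1-\alpha)f_{S-a}(x)\ge(1-\alpha)\gamma(S)\ge(1-\alpha)\Delta(S)/k.$$

After $\lceil kB/(1-\alpha)\rceil$ swaps the integer $\Delta(S)$ would be zero, and an optimal set satisfies (1).

For the converse, all finite levels in Section 3 are at most $3L+1$. Multiplying $f$ by $2^{5k(3L+1)}(w+1)^{k+w}w^{2w+2}$ gives integers with $O(kL+k\log k)$ bits. Apply Theorem 7 with $L=\Theta(\min\{B/k,Q\})$. □

## 5. Intractability of Stochastic Local Search

Finally, we turn to the two models of (Hassidim & Singer, 2017).

1. **Consistent.** Each $\xi_a$ is drawn once, independently of $f$. We reveal all of them to the algorithm, which must output a stochastic local maximum.
2. **Inconsistent.** The algorithm may test sets of size $k$, with fresh draws $\xi_a$ for each test. It succeeds as soon as one set passes. Each test counts as a query.

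**Theorem 9.** *Let $n=2k$ and fix $\mathcal D$. Assume that $\Pr[\xi=0]\le1/300$ in the consistent model, and that $\mathcal D$ has positive mean in the inconsistent model. There is $c>0$ such that, for all large $k$, every algorithm with at most $2^{ck}$ queries succeeds with probability at most $2^{-ck}$ on some monotone submodular function.*

*Proof.* Draw $f$ as in Section 3 with $L=\lfloor Q\rfloor$, where now $Q=2^{k/25}$. Let $p_k=\Pr[\xi<520/k]$, which tends to $\Pr[\xi=0]$. A weak element $a$ meets its stochastic condition only if $\xi_a<520/k$.

In the consistent model, $w/n$ tends to $1/260$. By Hoeffding's inequality, with probability $1-e^{-\Omega(k)}$ fewer than $w$ elements of $N$ have $\xi_a<520/k$. In that event no set with $w$ weak elements is a stochastic local maximum. Treating the $\xi_a$ as random bits of the algorithm, Theorem 7 bounds the success probability by $2/Q+e^{-\Omega(k)}$.

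In the inconsistent model, $p_k\le p$ for some constant $p<1$ and all large $k$. A test can be simulated with at most $n^2$ value queries, one of which is the tested set. A set with $w$ weak elements passes with probability at most $p^w$. If the algorithm makes $T$ queries and $n^2T<L$, Theorem 7 bounds its success probability by $2/Q+Tp^w$.

In both models a sufficiently small $c$ gives the result. □

Some restriction on the atom at zero is necessary in the consistent model. If $\Pr[\xi=0]>1/2$, then with high probability $k$ elements have $\xi_a=0$, and they form a stochastic local maximum of every function.
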